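\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\tr}{\mathsf{T}}
\newcommand{\PoU}{\mathrm{PoU}_{T}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks

\title{\LARGE \bf A Short Proof of the Price of Uncertainty Bounds\\
for Two-Player Dynamic Potential LQ Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the price of uncertainty bounds of Chen, Molloy and Shames for two-player linear-quadratic (LQ) potential games whose costs are revealed with a finite preview. The system is stabilisable with an invertible state matrix, the costs are bounded, and the true and predicted games satisfy the potential and definiteness conditions used by those authors. We give a short, self-contained proof in which one summation by parts replaces the perturbation analysis of Riccati equations. The bound consists of a term that decays exponentially in the preview length and a residual caused by the mismatch between the players' control costs. The decay rate and the multiplicative constant are explicit and do not involve the horizon. The residual is bounded uniformly in the horizon if the mismatch is small, or if the equilibrium gains are uniformly bounded and the potential's control weights are uniformly positive definite. An example shows that this uniformity, asserted originally without such a restriction, fails in general.
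\end{abstract}

\section{INTRODUCTION}
In a dynamic potential LQ game, the feedback Nash equilibrium \cite{basar} also solves a single optimal control problem \cite{prasad}. Chen, Molloy and Shames \cite{cms} study two players who see their cost matrices only $W$ steps ahead. Following the single-player method of \cite{cmss}, the players predict an equilibrium trajectory and track it with a fixed stabilising gain. Their average excess cost over the full-information equilibrium is called the \emph{price of uncertainty} (PoU). The main theorem of \cite{cms} states that, for a given horizon $T$,
\begin{multline}\label{eq:source}
-C_1'\gamma^{2W}-C_2'\gamma^{W}-C_3'\varepsilon_K<\PoU\\
<C_1\gamma^{2W}+C_2\gamma^{W}+C_3\varepsilon_K .
\end{multline}
Here $\gamma\in(0,1)$, the six constants are monotone in the bounds on the cost matrices, and $\varepsilon_K$ grows with the mismatch between the players' control costs.

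The only earlier argument for \eqref{eq:source} that we know of is the one in \cite{cms}. Its appendix uses ten lemmas, three corollaries and two propositions. Like the single-player analysis in \cite{cmss}, which builds on \cite{zhang,krauth}, it compares Riccati solutions in the Thompson metric. It then converts this comparison into estimates for gains, products of closed-loop matrices and states, and ends with a cost difference lemma.

We compare the trajectories directly. The prediction made at time $t$ and the true equilibrium start at the same state, decay exponentially, and face the same costs up to time $t+W$. Pairing their state difference with their costate difference gives a telescoping sum, which bounds their distance by an exponentially small boundary term and a mismatch term. The tracker is a stable linear filter and the cost is quadratic, so the PoU bound follows.

The ingredients are classical. The state--costate pairing is the energy identity familiar from turnpike theory; see, e.g., \cite{porretta}. Our decay lemma is the usual comparison and Lyapunov argument, versions of which appear in \cite{zhang,cmss}. Regret analysis through perturbations of trajectories was developed for predictive control in \cite{lin}. The potential conditions and the associated control problem are due to \cite{prasad}. We prove every estimate that we use.

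This paper contributes:
\begin{enumerate}
\item A proof of \eqref{eq:source} from two short lemmas, with explicit constants. We use Assumptions 1--4 and 6 of \cite{cms}, the last in the form applied there, and do not need its Assumption 5.
\item A correction concerning the horizon. The abstract of \cite{cms} further describes the bound as horizon-invariant. Our $\gamma$ and six constants have this property, and we give two sufficient conditions for $\varepsilon_K$ to be bounded uniformly in $T$. Some condition is needed: under all six assumptions the PoU can grow exponentially in $T$.
\end{enumerate}

Section \ref{sec:problem} sets up the game, and Section \ref{sec:approach} states the algorithm and the theorem. Section \ref{sec:example} gives the example of exponential growth, and Section \ref{sec:conclusion} concludes. The theorem is proved in the Appendix, independently of Section \ref{sec:example}.

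\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho$ for the spectral radius, $\preceq$ for the semidefinite order on symmetric matrices, and $\mathbb{N}_k=\{1,\dots,k\}$. The extreme eigenvalues are $\lambda_{\min},\lambda_{\max}$, and the extreme nonzero singular values are $\sigma^+_{\min},\sigma^+_{\max}$. For a sequence of vectors $z=(z_t)$, we let $\|z\|_\nu$ be the $\ell^\nu$ norm of $(\|z_t\|)_t$.

\section{PROBLEM FORMULATION}\label{sec:problem}

\subsection{The Game with Sequentially Revealed Costs}
Players $i\in\{1,2\}$ choose controls $u_s^i\in\mathbb{R}^m$, stacked as $u_s\in\mathbb{R}^{2m}$. With $B=[B^1,B^2]$, the state $x_s\in\mathbb{R}^n$ and the costs are
\begin{align}
x_{s+1}&=Ax_s+Bu_s,\qquad x_1=\bar x_1,\label{eq:sys}\\
J_i&=\sum_{s=1}^{T-1}\big(x_{s+1}^\tr Q_{s+1}x_{s+1}+u_s^\tr R_s^iu_s\big).\notag
\end{align}
We take $T\ge2$, since for $T=1$ all costs vanish. The matrix $Q_1$ does not enter the costs, and we set $Q_1:=Q_2$.

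Fix $0\le W\le T-1$. At time $t\in\mathbb{N}_{T-1}$ the players know the costs of stages $s\le t+W$. Repeating the last known costs gives the \emph{predicted game} $\mathcal G_t$, with initial state $\bar x_1$ and
\[
Q_{s|t}:=Q_{\min(s,\,t+W+1)},\qquad R^i_{s|t}:=R^i_{\min(s,\,t+W)}.
\]
A subscript $s|t$ always refers to stage $s$ of $\mathcal G_t$. If $t+W\ge T-1$, then $\mathcal G_t$ is the true game.

\begin{definition}[Price of Uncertainty \cite{cms}]
Let $J_i$ be the cost of player $i$ under a given policy, and $J_i^*$ the cost at the feedback Nash equilibrium $(x_s^*,u_s^*)$ of the true game, which is unique under Assumption \ref{as:pot}. Then
$\PoU:=\frac12\sum_{i=1}^2(J_i-J_i^*)$.
\end{definition}

\subsection{Technical Assumptions and Preliminary Results}
We keep the numbering of the assumptions in \cite{cms}.

\begin{assumption}\label{as:pot}
Starting from $P_T^i=Q_T$, the recursion
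\begin{align}
[\Theta_s]_{ij}&=[R_s^i]_{ij}+B^{i\tr}P^i_{s+1}B^j,\notag\\
K_s&=-\Theta_s^{-1}\begin{bmatrix}B^{1\tr}P^1_{s+1}\\ B^{2\tr}P^2_{s+1}\end{bmatrix}A,
\quad F_s=A+BK_s,\notag\\
P_s^i&=Q_s+K_s^\tr R_s^iK_s+F_s^\tr P^i_{s+1}F_s\label{eq:value}
\end{align}
has $\Theta_s$ symmetric positive definite and $B^\tr P_s^1A=B^\tr P_s^2A$ for $s\in\mathbb{N}_{T-1}$. Here $[\cdot]_{ij}$ denotes an $m\times m$ block.
\end{assumption}

\begin{assumption}\label{as:bounds}
For all $s$ and $i$, $0\prec Q_{\min}\preceq Q_s\preceq Q_{\max}$ and $0\preceq R'_{\min}\preceq R^i_s\preceq R'_{\max}$.
\end{assumption}

\begin{assumption}\label{as:stab}
The matrix $A$ is invertible and $(A,B)$ is stabilisable.
\end{assumption}

\begin{assumption}\label{as:Rp}
For all $s$,
\[
R^p_s:=\begin{bmatrix}[R^1_s]_{11}&[R^1_s]_{12}\\ [R^2_s]_{21}&[R^2_s]_{22}\end{bmatrix}\succ0 .
\]
\end{assumption}

\begin{assumption}\label{as:unused}
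For all $s$,
\[
\lambda_{\min}(Q_s)>\frac{\sigma^+_{\max}(A)}{\sigma^+_{\min}(B)}\,\big|\lambda_{\max}(R^p_s-R^1_s)\big| .
\]
\end{assumption}

\begin{assumption}\label{as:pred}
Every $\mathcal G_t$ is a potential game, in the sense that it satisfies Assumption \ref{as:pot}.
\end{assumption}

The last clause makes explicit how Assumption \ref{as:pred} is used in \cite[Corollary 3 and Lemma 9]{cms}, where the recursion \eqref{eq:ric} below is applied to each $\mathcal G_t$. Assumption \ref{as:unused} is listed only for Section \ref{sec:example}.

Under Assumption \ref{as:pot}, each player's stage problem is strictly convex, and the two first-order conditions form a linear system with matrix $\Theta_s$. By backward induction, $u_s=K_sx_s$ is the unique feedback Nash equilibrium.

Write $P_s:=P^1_s$. By \eqref{eq:value} and induction, $P_s\succeq Q_s$. Since $A$ is invertible, $B^\tr P^2_{s+1}=B^\tr P_{s+1}$. Hence $\Theta_s=R^p_s+B^\tr P_{s+1}B$, and the definition of $K_s$ becomes
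\begin{equation}\label{eq:foc}
R^p_sK_s+B^\tr P_{s+1}F_s=0 .
\end{equation}
Thus $K_sx$ minimises the convex function
\begin{equation}\label{eq:min}
u\mapsto u^\tr R^p_su+(Ax+Bu)^\tr P_{s+1}(Ax+Bu).
\end{equation}
The matrix $E_s:=R^1_s-R^p_s$ is symmetric with zero first block row, so
\[
E_s=\diag\big(0,\,[R^1_s]_{22}-[R^2_s]_{22}\big).
\]
With $\bar Q_s:=Q_s+K_s^\tr E_sK_s$, equation \eqref{eq:value} reads
\begin{equation}\label{eq:ric}
P_s=\bar Q_s+K_s^\tr R^p_sK_s+F_s^\tr P_{s+1}F_s .
\end{equation}
This is the Riccati recursion of the control problem that \cite{prasad} associates with the game. By Assumption \ref{as:pred}, all these facts hold in every $\mathcal G_t$.

\section{APPROACH AND PoU ANALYSIS}\label{sec:approach}

\subsection{Algorithm}
We analyse the policy of \cite{cms}. Fix $\bar K$ such that $\bar F:=A+B\bar K$ has $\rho(\bar F)<1$.

\paragraph{Prediction} At time $t$, compute the equilibrium trajectory $(x_{s|t},u_{s|t})_s$ of $\mathcal G_t$.

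\paragraph{Tracking} Apply
\begin{equation}\label{eq:policy}
u_t=\bar K(x_t-x_{t|t})+u_{t|t}.
\end{equation}

\subsection{PoU Analysis}
Let $r:=\lambda_{\min}(R'_{\min})$ if this is positive. Otherwise let $r$ be any positive lower bound for the eigenvalues of the $R^p_s$. Define
\begin{align*}
\mu_0&:=\tfrac12\min\{\lambda_{\min}(Q_{\min}),\,r\},\\
M_0&:=2\max\{\lambda_{\max}(Q_{\max}),\,\lambda_{\max}(R'_{\max})\},\\
h&:=(1+\|\bar K\|)(1+\|B\|)\textstyle\sum_{j\ge0}\|\bar F^j\|,\\
\kappa_0&:=h^2M_0/\mu_0 .
\end{align*}
These involve only the system, the tracker and the bounds on the costs, and $\kappa_0\ge4h^2\ge4$. The mismatch is
\[
\delta:=\max_s\|E_s\|=\max_s\big\|[R^2_s]_{22}-[R^1_s]_{22}\big\| .
\]
Finally, we widen the bounds $\mu_0,M_0$ to cover the weights in \eqref{eq:ric}:
\begin{align*}
\mu&:=\min\{\mu_0,\ \min\nolimits_s\lambda_{\min}(R^p_s)\},\\
M&:=\max\{M_0,\ \max\nolimits_{s,t}\lambda_{\max}(\bar Q_{s|t})\},\\
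\kappa&:=h^2M/\mu,\qquad \theta:=\kappa/\kappa_0\in[1,\infty).
\end{align*}

\begin{theorem}[PoU Bounds]\label{thm:main}
Under Assumptions \ref{as:pot}--\ref{as:Rp} and \ref{as:pred}, for every $T$ and $W$ the policy \eqref{eq:policy} satisfies
\begin{equation}\label{eq:main}
|\PoU|\le C\,(\gamma^W+\varepsilon_K),
\end{equation}
where $C:=32h^2\mu_0\kappa_0^6\|\bar x_1\|^2$ and
\[
\gamma:=1-\frac1{2\kappa_0}\in(0,1),\qquad
\varepsilon_K:=\frac{\theta^6\,\delta}{2\mu_0(1-\gamma)} .
\]
In particular, \eqref{eq:source} holds with all six constants equal to $C+M_0$. Moreover:
\begin{enumerate}[i)]
\item If $[R^1_s]_{22}-[R^2_s]_{22}\preceq\frac{\mu_0}{2h^2}I$ for all $s$, then $\theta=1$.
\item If $R^p_s\succeq r_pI\succ0$ and $\|K_{s|t}\|\le k$ for all $s,t$, then
$\theta\le(1+\mu_0/r_p)(1+\delta k^2/M_0)$.
\item If $R^1_s=R^2_s$ for all $s$, then $0\le\PoU\le C\gamma^{2W}$.
\end{enumerate}
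\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{remark}[Monotonicity]
The monotonicity statements of \cite[Theorem 1]{cms} can be read off the formulas, with the other arguments held fixed. The constant $C=32h^{14}M_0^6\mu_0^{-5}\|\bar x_1\|^2$ is nondecreasing in $\lambda_{\max}(Q_{\max})$, $\lambda_{\max}(R'_{\max})$, $1/\lambda_{\min}(Q_{\min})$ and $1/\lambda_{\min}(R'_{\min})$. The residual $\varepsilon_K$ is nondecreasing in $\gamma$, in $\|B\|$ (through $\gamma$), and in $\delta$. In turn, $\delta$ is the larger of $\max_s|\lambda_{\max}([R^2_s]_{22}-[R^1_s]_{22})|$ and its analogue with $\lambda_{\min}$.

The tracker enters only through $h$. If $\|\bar F^j\|\le cq^j$ with $\rho(\bar F)<q<1$, the series in $h$ is at most $c/(1-q)$. The constants computed in \cite{cms} also grow with $1/(1-q)$, and this is how we read the dependence on an inverse of $\rho(\bar F)$ stated there. Our values of $C$, $\gamma$ and $\varepsilon_K$ differ from those in the appendix of \cite{cms}, and we do not claim that they are smaller.
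\end{remark}

\begin{remark}[Dependence on the horizon]
For fixed cost bounds and mismatch, $T$ enters \eqref{eq:main} only through $\theta$. Part i) covers every game with small mismatch, and every game in which player 1 does not pay for the control of player 2. The two hypotheses of part ii) are the bounds asserted in \cite[Corollaries 1 and 2]{cms}. So whenever those bounds hold, we recover the horizon-invariant conclusion as well. The next section shows that they do not follow from the assumptions.
\end{remark}

\section{NUMERICAL EXAMPLE}\label{sec:example}
Let $e_1,e_2$ be the standard basis of $\mathbb{R}^2$. Take $W=0$, $\bar x_1=e_2$, $b=10^{-3}$, and
\begin{gather*}
A=\diag(\tfrac14,\tfrac34),\qquad B^1=B^2=be_1,\\
R^1_s=b^2\diag(2,254),\qquad R^2_s=b^2\diag(254,2),\\
Q_2=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix},\qquad Q_s=I\quad(s\ge3).
\end{gather*}

\begin{proposition}
This game satisfies Assumptions \ref{as:pot}--\ref{as:pred}, with positive definite cost bounds that do not depend on $T$. For every $T\ge3$ and every stabilising $\bar K$, the policy \eqref{eq:policy} has
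$\PoU\ge(9/4)^{T-1}-3$.
\end{proposition}
\begin{proof}
Assumptions \ref{as:bounds}--\ref{as:Rp} are immediate, with $R^p_s=2b^2I$. The right side of Assumption \ref{as:unused} is zero. Even with the norm in place of $|\lambda_{\max}|$, it is $189b/\sqrt2<1/2$.

Consider any $\mathcal G_t$ and suppose $P^1_{s+1}=P^2_{s+1}=P\succ0$, with first row $(p,c)$. Then $\Theta_s=R^p_s+B^\tr PB\succ0$. At state $x$ both players use the control $-e_1^\tr PAx/(2b(1+p))$, and both pay the control cost
\begin{equation}\label{eq:excost}
64\,(e_1^\tr PAx)^2/(1+p)^2 .
\end{equation}
Therefore
\begin{equation}\label{eq:exrec}
P^1_s=P^2_s=Q_{s|t}+A\Big(P+\frac{62-p}{(1+p)^2}Pe_1e_1^\tr P\Big)A .
\end{equation}
Assumptions \ref{as:pot} and \ref{as:pred} follow by induction. The weights $\bar Q_{s|t}$ are also positive definite, since $E_s\succeq0$. By \eqref{eq:exrec}, the first row $(p_s,c_s)$ of $P_s$ satisfies
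\[
p_s=1+\frac{p(1+64p)}{16(1+p)^2},\qquad
c_s=[Q_{s|t}]_{12}+3(p_s-1)\frac cp .
\]
As $p\ge1$, we have $p_s\ge2$ for $s<T$.

In $\mathcal G_1$ every state weight is $Q_2$. Thus $c_T/p_T=\frac12$ and $c_s/p_s\ge\frac32\,c_{s+1}/p_{s+1}$, which gives $c_2/p_2\ge\frac12(\frac32)^{T-2}$. The policy begins with $u_1=u_{1|1}$, so \eqref{eq:excost} yields
\[
J_i\ge\frac{36c_2^2}{(1+p_2)^2}\ge\frac{9c_2^2}{p_2^2}\ge(9/4)^{T-1}.
\]
In the true game, $c_s=0$ for $s\ge3$ and $c_2=\frac12$. Also $[P_2]_{22}\le\sum_{j\ge0}(9/16)^j=16/7$. Hence
\[
J_i^*=[P_1-Q_1]_{22}\le\tfrac9{16}\big(\tfrac{16}7+\tfrac{60}9\cdot\tfrac14\big)<3 .
\]
\end{proof}

\begin{remark}
The uniform gain bound in \cite{cms} rests on its Lemma 6, which asserts that $\|(R+F^\tr PF)^{-1}F^\tr P\|\le1/\sigma^+_{\min}(F)$ for $R,P\succ0$. For $R=1$, $F=e_1$ and $P=\left[\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right]$, the two sides are $\sqrt5/2$ and $1$.
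\end{remark}

\section{CONCLUSION AND FUTURE WORK}\label{sec:conclusion}
Under Assumptions \ref{as:pot}--\ref{as:Rp} and \ref{as:pred}, the PoU bounds follow from exponential decay of the equilibria, one summation by parts, and stability of the tracker. The residual is uniform in the horizon under either of the conditions in Theorem \ref{thm:main}~i) and ii), but not in general. Our example relies on a stable uncontrollable mode, and we do not know whether controllability of $(A,B)$ restores uniformity.

\appendix
All trajectories are linear in $\bar x_1$, so we may assume $\|\bar x_1\|=1$. For any trajectory, write $z_s=(x_s,u_s)$, with $u_T:=0$. Put $\eta:=1-1/(2\kappa)$, so that
\[
1-1/\kappa\le\eta^2,\qquad \textstyle\sum_{j\ge0}\eta^j=2\kappa .
\]

\subsection{Auxiliary Lemmas}
Along the equilibrium of any $\mathcal G_t$, including the true game, define the costate $\psi_s:=P_sx_s$ and, for $s<T$, the mismatch term $g_s:=K_s^\tr E_su_s$.

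\begin{lemma}[Decay]\label{lem:decay}
In every $\mathcal G_t$ we have $\|K_s\|^2\le\kappa$ and
\[
\|z_s\|\le\kappa\eta^{s-1},\quad
\|\psi_s\|\le\mu\kappa\eta^{s-1},\quad
\|g_s\|\le\delta\kappa^2\eta^{s-1}.
\]
\end{lemma}
\begin{proof}
The matrix $X:=\sum_{j\ge0}(\bar F^j)^\tr(I+\bar K^\tr\bar K)\bar F^j$ satisfies
\[
X=I+\bar K^\tr\bar K+\bar F^\tr X\bar F,\qquad I\preceq X\preceq h^2I .
\]
Note that $P_T=Q_T\preceq MX$ and $\|R^p_s\|\le\|R^1_s\|+\|R^2_s\|\le M$. If $P_{s+1}\preceq MX$, then comparing $K_sx$ with $\bar Kx$ in \eqref{eq:min} gives
\[
K_s^\tr R^p_sK_s+F_s^\tr P_{s+1}F_s\preceq M(X-I).
\]
By \eqref{eq:ric}, $P_s\preceq MX$, and the same display gives $\mu(I+K_s^\tr K_s)\preceq MX$. Since $MX\preceq\mu\kappa I$, induction shows that $P_s\preceq\mu\kappa I$ and $I+K_s^\tr K_s\preceq\kappa I$ for all $s$.

Let $V_s:=x_s^\tr P_sx_s\ge\mu\|x_s\|^2$. By \eqref{eq:value} and $R^1_s\succeq0$,
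\[
V_{s+1}\le V_s-\mu\|x_s\|^2\le(1-1/\kappa)V_s ,
\]
so $V_s\le\mu\kappa\eta^{2(s-1)}$. The three bounds follow from $\|z_s\|^2\le\kappa V_s/\mu$, $\|\psi_s\|^2\le\mu\kappa V_s$ and $\|g_s\|\le\delta\sqrt\kappa\,\|z_s\|$.
\end{proof}

\begin{lemma}[Prediction error]\label{lem:energy}
For $t\in\mathbb{N}_{T-1}$,
\[
\|z_{t|t}-z_t^*\|\le2\kappa\eta^{t+W}+4\kappa^3\delta/\mu .
\]
\end{lemma}
\begin{proof}
Let $N:=t+W$. We may assume $N<T-1$, since otherwise $\mathcal G_t$ is the true game. Applying \eqref{eq:foc} and then \eqref{eq:value} to $x_s$ gives, in either game,
\[
B^\tr\psi_{s+1}=-R^p_su_s,\qquad
\psi_s=Q_sx_s+A^\tr\psi_{s+1}+g_s .
\]
Let $\Delta$ denote the value in $\mathcal G_t$ minus the value in the true game. For $s\le N$ the two games have the same $Q_s$ and $R^p_s$, so the differences satisfy the same two equations. Multiply the second by $\Delta x_s^\tr$, substitute $A\Delta x_s=\Delta x_{s+1}-B\Delta u_s$, and use the first:
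\begin{multline*}
\Delta x_s^\tr\Delta\psi_s-\Delta x_{s+1}^\tr\Delta\psi_{s+1}\\
=\Delta x_s^\tr Q_s\Delta x_s+\Delta u_s^\tr R^p_s\Delta u_s+\Delta x_s^\tr\Delta g_s .
\end{multline*}
Sum over $s\le N$, and let $S:=(\sum_{s\le N}\|\Delta z_s\|^2)^{1/2}$. Since $\Delta x_1=0$, Lemma \ref{lem:decay} gives
\begin{align*}
\mu S^2&\le\|\Delta x_{N+1}\|\,\|\Delta\psi_{N+1}\|+S\textstyle\sum_{s\le N}\|\Delta g_s\|\\
&\le\mu(2\kappa\eta^N)^2+4\kappa^3\delta S .
\end{align*}
For $\alpha,\beta\ge0$, the inequality $S^2\le\alpha^2+\beta S$ implies $S\le\alpha+\beta$. As $\|\Delta z_t\|\le S$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Tracking.} Let $z$ be the trajectory of the policy \eqref{eq:policy}. Put $d_t:=z_{t|t}-z_t^*$, with $d_T:=0$. The two lemmas give
\[
\|z^*\|_1\le2\kappa^2,\quad \|d\|_1\le4\kappa^2,\quad
\|d\|_\infty\le4\kappa^3(\eta^W+\delta/\mu).
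\]
Set $y_t:=x_t-x_t^*$ and $w_t:=[-\bar K,\ I]\,d_t$. Then $y_1=0$, and \eqref{eq:sys} and \eqref{eq:policy} give, for $t<T$,
\[
u_t-u_t^*=\bar Ky_t+w_t,\qquad y_{t+1}=\bar Fy_t+Bw_t .
\]
Thus $y_t=\sum_{s<t}\bar F^{t-1-s}Bw_s$. By the triangle inequality, for $1\le\nu\le\infty$,
\begin{equation}\label{eq:track}
\begin{split}
\|z-z^*\|_\nu&\le(1+\|\bar K\|)\|y\|_\nu+\|w\|_\nu\\
&\le h\|w\|_\nu\le h^2\|d\|_\nu .
\end{split}
\end{equation}

\emph{Cost.} Let $H_t:=\diag(Q_t,\frac12(R^1_t+R^2_t))$, with $R^i_T:=0$, so that $\|H_t\|\le M$. Since $x_1=x_1^*$,
\[
\PoU=\sum_{t=1}^T(z_t-z_t^*)^\tr H_t(z_t+z_t^*).
\]
By \eqref{eq:track}, $\|z+z^*\|_1\le2\|z^*\|_1+h^2\|d\|_1\le8h^2\kappa^2$. Using $Mh^2=\mu\kappa$, we obtain
\begin{equation}\label{eq:core}
\begin{split}
|\PoU|&\le M\,\|z-z^*\|_\infty\,\|z+z^*\|_1\\
&\le32h^2\kappa^6(\mu\eta^W+\delta).
\end{split}
\end{equation}

\emph{Constants.} Suppose first that the hypothesis of i) holds, that is, $E_s\preceq\frac{\mu_0}{2h^2}I$ for all $s$. With either definition of $r$, the matrix $R^p_s=R^1_s-E_s$ is at least $(r-\mu_0)I\succeq\mu_0I$. Hence $\mu=\mu_0$. Lemma \ref{lem:decay} then gives
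\[
\lambda_{\max}(\bar Q_{s|t})\le\frac{M_0}2+\frac{\mu_0\kappa}{2h^2}=\frac{M_0+M}2 ,
\]
which forces $M=M_0$. This proves i). Now $\kappa=\kappa_0$ and $\eta=\gamma$, so \eqref{eq:core} reads $|\PoU|\le C(\gamma^W+\delta/\mu_0)$, which implies \eqref{eq:main}.

If the hypothesis of i) fails, then $\mu\le\mu_0<2h^2\delta$. So $\mu\eta^W+\delta\le3h^2\delta\le\kappa_0\delta$, and \eqref{eq:core} gives
\[
|\PoU|\le C\,\theta^6\kappa_0\delta/\mu_0=C\varepsilon_K .
\]
Thus \eqref{eq:main} holds in both cases. The strict inequalities \eqref{eq:source} follow because $M_0\gamma^{2W}>0$.

\emph{Parts ii) and iii).} Under the hypotheses of ii), $\mu\ge\min\{\mu_0,r_p\}$ and $M\le M_0+\delta k^2$, which gives the bound on $\theta$.

In iii) we have $\delta=0$ and $\theta=1$, and \eqref{eq:ric} is the Riccati recursion of the common cost. So $z^*$ minimises that cost over the affine space of trajectories from $\bar x_1$, and the term linear in $z-z^*$ vanishes:
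\[
\PoU=\sum_{t=1}^T(z_t-z_t^*)^\tr H_t(z_t-z_t^*)\ge0 .
\]
By \eqref{eq:track} and Lemma \ref{lem:energy}, this is at most
\[
M_0h^4\|d\|_2^2\le8M_0h^4\kappa_0^3\gamma^{2W}\le C\gamma^{2W}.
\]
This completes the proof. \hfill$\blacksquare$

\end{document}
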